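# Estimating Faults/Attacks in Slope-Bounded Lipschitz Systems: Arbitrarily Fast Settling Is Decidable, Settling by a Given Deadline Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the states, actuator faults and sensor faults of a continuous-time Lipschitz system can be estimated by any causal method. The nonlinearities are known, may depend on time, and have slopes in an interval $[0,b]$. We first give an exact test, consisting of finitely many linear programs, for every plant of such a class to admit $\mathcal H_\infty$ estimators with arbitrarily short settling time. For rational data this problem is coNP-complete. We then prove that estimation by any prescribed rational deadline is undecidable, and so is the mere existence of an $\mathcal H_\infty$ estimator. The proof uses one stable cascade plant, with a single actuator fault and a single adjustable matrix entry. For each value in a sequence of choices of this entry, either the deadline can be met for every slope bound $b$, or a constant fault can stay hidden forever with $b=1$. No algorithm separates the two cases. Hence no finite LMI condition is necessary and sufficient in general, and every terminating sufficient test is infinitely conservative in $b$ on some plants.

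## 1. Introduction

Fault estimation supplies the size and shape of a fault or attack, so that a controller can compensate for it. In model-based methods this task is given to an observer. For linear systems, the existence of an unknown input observer is settled by rank conditions [2]. For Lipschitz systems, the usual tools are sufficient linear matrix inequality (LMI) conditions.

These conditions have been relaxed repeatedly, through the reformulated Lipschitz property and the linear parameter varying (LPV) approach [3], a variant of Young's inequality [4], and matrix multipliers [5]. Recent designs include [6, 7]. Mohite, Sheikh and Wagh [1] combine these tools with the fast adaptive law of [8] and the fast adaptive unknown input observer (FAUIO) of [9]. They compare designs by feasibility, attenuation level and settling time. Exact LMIs are available for certain classes of Lyapunov functions [10], but their infeasibility does not exclude other estimators.

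The motivation for this article is to find where these improvements can end. From the matrices and slope bounds that an LMI uses, can one determine whether a fault estimator exists, and how quickly it can settle?

The approach has three steps.

1. The least settling time is identified with the longest duration of a *silent motion*, that is, a difference of trajectories that a sensor fault can conceal.
2. The existence of short silent motions is reduced to linear programming.
3. A plant is built whose silent motions must carry out an infinite computation in bounded time.

The contributions are as follows.

**I) An exact test for fast estimation** (Theorem 1, Corollary 1). For the class of possibly time-varying nonlinearities with slopes in $[0,b]$, arbitrarily short settling time is characterised by finitely many linear programs. For rational data the problem is coNP-complete, and it is polynomial when the number of nonlinearities is fixed.

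**II) Undecidability for every deadline** (Theorem 2). Fix a rational $\tau>0$. Within a one-parameter family of plants, no algorithm separates the following cases:

- every nondecreasing Lipschitz nonlinearity admits an $\mathcal H_\infty$ estimator with settling time $\tau$;
- no $\mathcal H_\infty$ estimator exists for the time-invariant nonlinearity $\max(s,0)$, nor for $(s+\sin s)/2$.

**III) Limits of LMI design** (Corollary 2). On this family, no finite LMI or bilinear matrix inequality is exact. The largest admissible upper slope bound cannot be approximated within any factor, and the best attenuation level has no computable bound.

The closest earlier results concern other properties. Stability is undecidable for saturated linear systems [11], and so is uniform stability for continuous-time switched linear systems [12]. Reachability is undecidable for linear systems with nonconvex control sets [13]. See [14] for a survey. These three questions involve an unbounded horizon. Here the plant is a stable cascade, a fixed horizon suffices, and the two cases remain separated however large the upper slope bound is. The construction borrows alternating registers from Branicky [15], and infinitely many steps in finite time from Asarin and Maler [16]. The estimator in Section 3 is a moving horizon observer in the sense of [17].

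Section 2 collects two tools. Section 3 treats arbitrarily fast estimation, and Section 4 treats prescribed deadlines. Section 5 gives two examples, and Section 6 concludes.

**Notations:**

- $|\cdot|$ is the Euclidean norm, $[\alpha]_+=\max(\alpha,0)$ and $[\alpha]_-=\max(-\alpha,0)$.
- $\mathbb I$ and $\mathbb O$ are identity and zero matrices. $D^\dagger$ is the Moore–Penrose inverse of $D$, and $H_i$ is row $i$ of $H$.
- $c$ denotes a positive constant that may change from line to line.

## 2. Preliminaries

For $b>0$, let $\mathcal S_b$ be the class of maps $g(t,s)=(g_1(t,s_1),\dots,g_m(t,s_m))$ that are measurable in $t$, have $g(\cdot,0)$ locally bounded, and satisfy

$$0\le \frac{g_i(t,\alpha)-g_i(t,\alpha')}{\alpha-\alpha'}\le b\qquad(\alpha\ne\alpha').$$

Taking difference quotients gives the scalar form of the reformulated Lipschitz property.

**Lemma 1** ([3]). *If $g\in\mathcal S_b$ and $s(\cdot),s'(\cdot)$ are continuous, then $g(t,s)-g(t,s')=\Delta(t)(s-s')$ for a measurable diagonal matrix $\Delta(t)$ with entries in $[0,b]$.*

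A *counter machine* has finitely many states $q\in\{0,\dots,Q\}$ and finitely many nonnegative integer counters. Each non-halting state carries one instruction, of one of two types:

- increment a counter and go to $q'$;
- if a counter is zero go to $q'$, and otherwise decrement it and go to $q''$.

On input $k$, the machine starts in the non-halting state $0$ with counters $(k,0,\dots,0)$.

**Lemma 2** ([18, Ch. 11]). *For every recursively enumerable set $S\subset\{1,2,\dots\}$, some counter machine halts on input $k\ge1$ exactly when $k\in S$. Some such sets are undecidable.*

## 3. Arbitrarily fast fault estimation

### 3.1. Setting up the problem

Consider the system

$$
\begin{aligned}
\dot x&=Ax+Bu+G\,g(t,Hx)+E_ff_a+\omega_1,\\
y&=Cx+D_ff_s+\omega_2.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $f_a\in\mathbb R^{a_1}$ the actuator fault, $f_s$ the sensor fault, and $\omega=(\omega_1,\omega_2)$ the noise. The input $u$ and the map $g\in\mathcal S_b$ are known. The matrix $D_f$ has full column rank, and all signals are locally square integrable. Other slope intervals reduce to $[0,b]$ by changing $A$ and $G$.

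An *estimator* is any rule that computes $(\hat x,\hat f_s,\hat f_a)(t)$ from an initial guess of $(x,f_a)(0)$ and from $u,y$ on $[0,t]$. No structure is imposed on it. Let $e$ be the error in $(x,f_s,f_a)$, and let $e_0$ be the error of the guess.

Following [1], we call it an *$\mathcal H_\infty$ estimator* if there are constants $\nu,\mu$ such that

$$\int_0^t|e|^2\le \nu|e_0|^2+\mu\int_0^t\big(|\omega|^2+|\dot\omega|^2+|\dot f_a|^2\big)\tag{2}$$

for all $t$, all guesses, and all trajectories with $\omega,f_a$ locally absolutely continuous.

An estimator has *settling time $T$* if $e(t)=0$ whenever $t\ge T$ and, on $[t-T,t]$, the noise vanishes and $f_a$ is constant. Without noise, an abrupt fault is thus recovered exactly $T$ time units after its jump.

Put $N=n+a_1$, $\Pi=\mathbb I-D_fD_f^\dagger$, and

$$
\mathcal A=\begin{bmatrix}A&E_f\\ \mathbb O&\mathbb O\end{bmatrix},\quad
\mathcal G=\begin{bmatrix}G\\ \mathbb O\end{bmatrix},\quad
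\mathcal H=\begin{bmatrix}H&\mathbb O\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}\Pi C&\mathbb O\end{bmatrix}.
$$

A *model trajectory* is a pair $(x,f_a)$ that solves the state equation with $\omega_1=0$ and $f_a$ constant. By Lemma 1, the difference $\varepsilon=(\chi,\varphi)$ of two model trajectories with the same input satisfies

$$\dot\varepsilon=\mathcal A\varepsilon+\mathcal Gv,\qquad v=\Delta(t)\mathcal H\varepsilon,\qquad 0\le\Delta_{ii}(t)\le b.\tag{3}$$

A *silent motion* is a nonzero solution of (3), for some measurable diagonal $\Delta$, with $\mathcal C\varepsilon\equiv0$. Since (3) is linear for a given $\Delta$, a silent motion never vanishes. Define

$$T^*(b)=\sup\{T>0:\ \text{there is a silent motion on }[0,T]\},$$

with $T^*(b)=0$ if there is none.

**Lemma 3.** *Let $(x',0)$ and $(x'+\chi,\varphi)$ be model trajectories with the same input. Give the first no sensor fault and no noise. Give the second $f_s=-D_f^\dagger C\chi$ and $\omega_2=-\Pi C\chi$. Then their outputs coincide, and every $\mathcal H_\infty$ estimator satisfies*

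$$|\varphi|^2t\le\nu\big(|\chi(0)|^2+|\varphi|^2\big)+\mu\int_0^t\big(|\Pi C\chi|^2+|\Pi C\dot\chi|^2\big).\tag{4}$$

*Proof.* The outputs differ by $C\chi-D_fD_f^\dagger C\chi-\Pi C\chi=0$. Use the guess $(x'(0),0)$. For the first trajectory, (2) forces $\hat f_a=0$ almost everywhere. For the second, (2) then gives (4). ∎

The next result shows that $T^*(b)$ is the least settling time of the class.

**Proposition 1.** *If $T>T^*(b)$, then for every $g\in\mathcal S_b$ the plant (1) has an $\mathcal H_\infty$ estimator with settling time $T$. If $0<T<T^*(b)$, then for some $g\in\mathcal S_b$ no estimator has settling time $T$.*

*Proof.* Let $T<T^*(b)$, and take a silent motion $\varepsilon$ on $[0,T]$. Put $g(t,s)=\Delta(t)s$ and $u=0$. By Lemma 3, the trajectories $0$ and $\varepsilon$ produce the same output on $[0,T]$ without noise. They differ at time $T$, so no estimator is exact for both.

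Now let $T^*(b)<T'<T$. We claim that all solutions of (3) satisfy

$$|\varepsilon(0)|\le c\,\|\mathcal C\varepsilon\|_{\mathcal L_2(0,T')}.\tag{5}$$

Otherwise there are solutions with $|\varepsilon(0)|=1$ and $\|\mathcal C\varepsilon\|_{\mathcal L_2}\to0$. They are uniformly Lipschitz. Along a subsequence they converge uniformly, and the matrices $\Delta$ converge weak-$*$. Passing to the limit in the integral form of (3) gives a silent motion on $[0,T']$, a contradiction.

If a forcing term $d$ is added to (3), then (5) and variation of constants give

$$|\varepsilon(t)|\le c\big(\|\mathcal C\varepsilon\|_{\mathcal L_2(0,T')}+\|d\|_{\mathcal L_2(0,t)}\big),\qquad T'\le t\le T.\tag{6}$$

Put $h=T-T'$ and $t_j=jh+T'$ for $j\ge0$. The estimator is defined as follows.

- On $[0,T')$, use the model trajectory starting from the guess.
- On $[t_j,t_{j+1})$, use a model trajectory $(\hat x,\hat f_a)$ that minimises $\|\Pi(y-C\hat x)\|_{\mathcal L_2(jh,t_j)}$, with ties broken by a fixed rule.
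- At all times, set $\hat f_s=D_f^\dagger(y-C\hat x)$.

The cost is continuous in the value of the trajectory at $jh$, and it is coercive by (5). Hence a minimiser exists.

Let $t\in[t_j,t_{j+1})$, and let $\rho$ be the $\mathcal L_2(jh,t)$ norm of $(\omega,\dot f_a)$. The difference between the true pair $(x,f_a)$ and a model trajectory solves (3) with forcing $(\omega_1,\dot f_a)$. By Gronwall's inequality, the model trajectory that is exact at time $jh$ has cost at most $c\rho$. The minimiser therefore does too.

The error $\varepsilon$ of the minimiser satisfies $\Pi(y-C\hat x)=\mathcal C\varepsilon+\Pi\omega_2$, so (6) gives $|\varepsilon(t)|\le c\rho$. Since $jh>t-T$,

$$|\varepsilon(t)|^2\le c\int_{[t-T]_+}^t\big(|\omega|^2+|\dot f_a|^2\big),\qquad t\ge T'.$$

For $t<T'$, Gronwall's inequality gives the same bound with the extra term $c|e_0|^2$. Finally, $f_s-\hat f_s=-D_f^\dagger(C(x-\hat x)+\omega_2)$. These bounds give the settling property, and integrating them gives (2). ∎

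### 3.2. Linear programming formulation

A *pattern* is a word $\pi\in\{0,1,+,-\}^m$. Its letters say that a slope is pinned at $0$, is pinned at $b$, or lies strictly between the bounds with $\mathcal H_i\varepsilon$ of the indicated sign.

To each pattern we attach a system in the unknowns $\varepsilon^0,\dots,\varepsilon^{N+1}\in\mathbb R^N$ and $v^0,\dots,v^N\in\mathbb R^m$:

$$
\begin{aligned}
&\varepsilon^0\ne0,\qquad \mathcal C\varepsilon^j=0&&(0\le j\le N+1),\\
&\varepsilon^{j+1}=\mathcal A\varepsilon^j+\mathcal Gv^j&&(0\le j\le N),\\
&v_i^j=0&&(0\le j\le N,\ \pi_i=0),\\
&v_i^j=b\,\mathcal H_i\varepsilon^j&&(0\le j\le N,\ \pi_i=1),\\
&0<\pm v_i^0<\pm b\,\mathcal H_i\varepsilon^0&&(\pi_i=\pm).
\end{aligned}\tag{7}
$$

By homogeneity, the strict inequalities can be imposed with margin $1$. Likewise, $\varepsilon^0\neq0$ can be replaced by requiring some coordinate to be at least $1$ or at most $-1$. Thus (7) amounts to $2N$ linear programs.

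**Theorem 1.** *The following statements are equivalent.*

1. *For every $T>0$ and every $g\in\mathcal S_b$, the plant (1) has an $\mathcal H_\infty$ estimator with settling time $T$.*
2. *$T^*(b)=0$.*
3. *System (7) is infeasible for every pattern.*

*For rational data this property is in coNP. For fixed $m$ it is decidable in polynomial time.*

*Proof.* Statements 1 and 2 are equivalent by Proposition 1.

Suppose that a silent motion exists. Shrink its interval, one index at a time, until each $\mathcal H_i\varepsilon$ is either identically zero or nowhere zero. There are then signs $s_i$ such that, almost everywhere,

$$s_iv_i\ge0,\qquad s_i(b\mathcal H_i\varepsilon-v_i)\ge0.\tag{8}$$

Convolve $(\varepsilon,v)$ with a narrow, smooth, nonnegative kernel of integral one. On a smaller interval this preserves (8), the equations $\dot\varepsilon=\mathcal A\varepsilon+\mathcal Gv$ and $\mathcal C\varepsilon=0$, and the property $\varepsilon\ne0$.

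Shrink again until each of the $2m$ smooth functions in (8) is identically zero or everywhere positive. Set $\pi_i=0$ if the first function vanishes, $\pi_i=1$ if only the second does, and $\pi_i=s_i$ otherwise. The successive derivatives of $\varepsilon$ and $v$ at an interior time solve (7).

Conversely, suppose that (7) is feasible. Call $v$ *admissible* for $\varepsilon$ if $v_i=0$ whenever $\pi_i=0$, and $v_i=b\mathcal H_i\varepsilon$ whenever $\pi_i=1$. Consider the standard subspace recursion [19]

$$V_0=\ker\mathcal C,\qquad V_{j+1}=\{\varepsilon\in\ker\mathcal C:\ \mathcal A\varepsilon+\mathcal Gv\in V_j\text{ for some admissible }v\}.$$

These subspaces decrease, and they are constant once two consecutive ones agree. Hence $V_N=V_{N+1}=:V$, and (7) gives $\varepsilon^0,\varepsilon^1\in V$.

Complete $\varepsilon^0$ to a basis of $V$. Define a linear map $F$ on $V$ by $F\varepsilon^0=v^0$, choosing for each other basis vector an admissible $v$ that sends it into $V$. The solution of $\dot\varepsilon=(\mathcal A+\mathcal GF)\varepsilon$ from $\varepsilon^0$ stays in $V$, and $v=F\varepsilon$ stays admissible. The strict inequalities in (7) persist for a short time. During that time $v_i$ lies between $0$ and $b\mathcal H_i\varepsilon$ for every $i$, so the solution is a silent motion.

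There are $2N\cdot4^m$ linear programs, each of polynomial size, and any feasible one certifies $T^*(b)>0$. This proves the complexity claims. ∎

## 4. Fault estimation by a prescribed deadline

### 4.1. Building plants from gated constraints

Let $w$ be an absolutely continuous vector signal. Let $\ell$ be an affine function of $(w,\dot w)$, and let $h_1,\dots,h_J$ be affine functions of $w$, called *gates*. The constraint

$$\ell\in\langle h_1,\dots,h_J\rangle$$

*holds at level $\Lambda$* if, almost everywhere,

$$-\Lambda\sum_j[h_j]_-\le\ell\le\Lambda\sum_j[h_j]_+.\tag{9}$$

Its *defect* is the distance from $\ell$ to this interval. An empty list of gates means $\ell=0$.

At every level, (9) forces $\ell\le0$ where all gates are nonpositive, and $\ell=0$ where all gates vanish. If $\ell$ does not involve $\dot w$, then (9) holds at all times by continuity.

Take a finite list of constraints, and add $w_j\in\langle1,-1\rangle$ for each component of $w$. Number the constraints $l=1,2,\dots$ and fix an integer $M\ge1$. The associated plant has state $x=(p,r,w,\xi)$, a scalar fault $f_a$, and noise-free equations

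$$
\begin{aligned}
\dot p&=-p+u,\\
\dot r&=-r+f_a,\\
\dot w_j&=-w_j+M\,\Gamma\langle1,-1\rangle,\\
\dot\xi_0&=-\xi_0+f_a-r,\\
\dot\xi_l&=-\xi_l+\ell_l-M\,\Gamma\langle\text{gates of constraint }l\rangle .
\end{aligned}\tag{10}
$$

These equations are read with three conventions.

- $\Gamma\langle h_1,\dots,h_J\rangle=\sum_jg_{i_j}(t,p_{i_j}+h_j)$, where every occurrence of a gate receives its own index $i_j$.
- Constant terms in $\ell_l$ and in the gates are multiplied by $r$.
- Each $\dot w_j$ in $\ell_l$ is replaced by the right-hand side of its equation.

Thus (10) has the form (1). All states are measured, so $C=\mathbb I$. The matrix $D_f$ consists of the columns of $\mathbb I$ belonging to $(r,w)$, so $\Pi$ projects onto $(p,\xi)$. For every diagonal $\Delta$, the matrix $A+G\Delta H$ is lower triangular with diagonal entries $-1$.

**Lemma 4.** *The plant (10) has the following properties.*

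*(a) A silent motion for the slope bound $b$ yields a solution of the constraints at level $bM$ on the same interval. This solution is the $w$-component of $\chi/\varphi$.*

*(b) Let $w$ be defined on $[0,\infty)$, with $\dot w$ Lipschitz, $|w_j|\le M$ and $|\dot w_j+w_j|\le M$. Let $\rho(t)$ be its vector of defects at level $M$. Then (3), with $b=1$, has a bounded solution $(\chi,1)$ such that $\chi=(0,1,w,\xi)$, $v$ is bounded and Lipschitz, and*

$$\int_0^t\big(|\xi|^2+|\dot\xi|^2\big)\le\int_0^t|\rho|^2.\tag{11}$$

*In particular, this solution is silent if $\rho\equiv0$.*

*(c) Let $g$ be time-invariant, and let $s(\cdot)$ be bounded and Lipschitz. Then some bounded input has a bounded model trajectory $(x',0)$ with $Hx'=s$. If $g_i=[\,\cdot\,]_+$ for all $i$, and $\chi$ is as in (b), then $s$ can be chosen so that $(x'+\chi,1)$ is a model trajectory for the same input.*

*Proof.* (a) A silent motion has $\chi_p=0$ and $\chi_\xi=0$. The equation for $\xi_0$ gives $\chi_r=\varphi$. If $\varphi=0$, the equations of the added constraints give $\chi_w=0$, and the motion is zero. Hence $\varphi\ne0$, and we may divide the motion by $\varphi$. The equation for $\xi_l$ then reads $\ell_l=M\sum_j\Delta_{i_ji_j}h_j$. This implies (9) with $\Lambda=bM$.

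(b) Given a number $\alpha$ and gates $h_1,\dots,h_J$, put

$$U_j=\min\Big\{[\alpha]_+,\sum_{i\le j}[h_i]_+\Big\}-\min\Big\{[\alpha]_-,\sum_{i\le j}[h_i]_-\Big\},\qquad U_0=0.$$

The increment $U_j-U_{j-1}$ lies between $0$ and $h_j$, and it is Lipschitz in $(\alpha,h)$. The total $U_J$ is the point of $[-\sum_j[h_j]_-,\sum_j[h_j]_+]$ nearest to $\alpha$.

Use these increments as the components of $v$, with $\alpha=(\dot w_j+w_j)/M$ in the equation for $w_j$, and $\alpha=\ell_l/M$ in the equation for $\xi_l$. The equations for $p,r,w$ then hold exactly. Starting from $\xi(0)=0$, we get $\xi_0=0$ and $|\dot\xi_l+\xi_l|=\rho_l$. The defects are bounded, so $\xi$ is bounded. Inequality (11) follows from

$$\int_0^t|\dot\xi+\xi|^2=\int_0^t\big(|\xi|^2+|\dot\xi|^2\big)+|\xi(t)|^2.$$

(c) Solve the equations for $(r,w,\xi)$ from zero, with $f_a=0$ and with the $i$th nonlinear term replaced by $g_i(s_i(t))$. Choose $p_i$ so that $H_ix'=s_i$. Then $p$ is bounded and Lipschitz, and $u=\dot p+p$ is the required input.

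For the last assertion, put $h_i=H_i\chi$ and $s_i=|v_i|-[h_i]_+$. In both of the cases $0\le v_i\le h_i$ and $h_i\le v_i\le0$, we have

$$[s_i+h_i]_+-[s_i]_+=v_i.$$

Hence $x'+\chi$ solves the state equation with $f_a\equiv1$. ∎

This construction already completes the complexity analysis of Section 3.

**Corollary 1.** *Deciding the property in Theorem 1 from rational data is coNP-complete.*

*Proof.* Given a Boolean formula in conjunctive normal form, take a signal $w_j$ for each variable. For each clause impose $1\in\langle h_1,\dots,h_J\rangle$, with gate $w_j$ for a positive literal and $-w_j$ for a negative one. Let $M=b=1$.

A satisfying assignment gives a constant solution with $w_j=\pm1$, so $T^*(1)=\infty$ by Lemma 4(b). Conversely, by Lemma 4(a), a silent motion makes some gate positive in every clause. Declaring variable $j$ true when $w_j>0$, at a fixed time, satisfies the formula. Thus $T^*(1)=0$ exactly when the formula is unsatisfiable. ∎

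### 4.2. Encoding an infinite computation in bounded time

Fix a counter machine. A configuration with state $q$ and counter vector $\mathbf n$ is encoded by $a=\lambda(1,q,\mathbf n)$, where $\lambda>0$ is a scale. We write $\lambda(a)$ for the first coordinate of $a$.

Each step will divide the scale by $16$. A clock will require the scale to reach zero in finite time, which only an infinite run can achieve.

Each branch of each instruction defines a closed rational polyhedral cone of pairs $(a,a')$. Writing $a=(\lambda,\alpha,\beta)$, its equations are

$$\alpha=q\lambda,\qquad 16a'=(\lambda,\ q'\lambda,\ \beta+\lambda\mathbf d).$$

Here $q,q'$ are the old and new states, and $\mathbf d$ is the change of the counters. For a test of counter $i$, we add $\beta_i=0$ in the zero branch and $\beta_i\ge\lambda$ in the decrement branch. On $\{\lambda>0\}$ these cones form the graph of a partial map $\Phi$.

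Let $\mathcal P$ consist of these cones and their mirror images under $(a,a')\mapsto(a',a)$. Three facts follow from the definitions.

- **(P1)** In each cone, either member of a pair determines the other.
- **(P2)** In each cone, $\lambda(a)>0$ if and only if $\lambda(a')>0$.
- **(P3)** A pair with $\lambda(a)>0$ lies in at most one cone. The ratio of the scales fixes the orientation, and the state and counter test fix the branch.

For the input $k$, put $a_0=(1/k,0,1,0,\dots,0)$. The run of the machine is then

$$a_j=\Phi^j(a_0)=k^{-1}16^{-j}(1,q_j,\mathbf n_j).$$

The signal $w$ consists of a clock $(\kappa_1,\kappa_2)$, a switch $z$, two vector registers $X,Y$, and selectors $\sigma_P$ for $P\in\mathcal P$. Describe each cone $P$ by finitely many linear inequalities $\ell\le0$. We impose the following constraints, componentwise for vectors:

$$\dot\kappa_1-\kappa_2\in\langle\,\rangle,\qquad\dot\kappa_2+\kappa_1\in\langle\,\rangle,\qquad\textstyle\sum_P\sigma_P\in\langle\,\rangle,\tag{12a}$$

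$$\pm\dot X\in\langle z,-1\rangle,\qquad\pm\dot Y\in\langle -z,-1\rangle,\tag{12b}$$

$$\ell(X,Y)\in\langle\sigma_P,z,-z,-1\rangle\quad\text{for each }P\text{ and each of its forms }\ell,\tag{12c}$$

$$z\in\langle\kappa_1,-\kappa_1\rangle,\qquad X-a_0\in\langle\kappa_1,-\kappa_1\rangle,\tag{12d}$$

$$z\in\langle\kappa_2,-\kappa_2\rangle,\qquad\lambda(X)\in\langle\kappa_2,-\kappa_2\rangle.\tag{12e}$$

The number $1/k$ occurs exactly once, in (12d). It therefore affects a single entry of the matrix $A$ of (10).

**Lemma 5.** *If the machine halts on $k$, then (12) has no solution, at any level, on a closed interval of length $3\pi/2$. For every $k$, it has no real-analytic solution on such an interval.*

*Proof.* Suppose that a solution exists. By (12a), the interval contains times $t_0$ and $t_1=t_0+\pi/2$ with $\kappa_1(t_0)=\kappa_2(t_1)=0$. Let $Z$ be the zero set of $z$ in $[t_0,t_1]$. By (12d) and (12e),

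$$t_0,t_1\in Z,\qquad X(t_0)=a_0,\qquad\lambda(X(t_1))=0.\tag{13}$$

By (12b), $\dot X=0$ almost everywhere on $\{z\le0\}$, and $\dot Y=0$ almost everywhere on $\{z\ge0\}$. So one register is constant on each *gap*, meaning a component of $[t_0,t_1]\setminus Z$.

At every time some selector is nonpositive, by (12a). Hence (12c) places $(X,Y)$ in a cone of $\mathcal P$ at every time in $Z$.

*Step 1: local constancy.* Let $t^*\in Z$ satisfy $\lambda(X(t^*))>0$. We show that $(X,Y)$ is constant on $Z$ near $t^*$.

By (P3), the pair at $t^*$ lies in exactly one cone $P$. The other cones are closed, so the pair lies in $P$ at all times of $Z$ in a neighbourhood of $t^*$. Take two such times $t'<t''$. On each gap between them, one register is constant. By (P1), the other has equal values at the two ends. Thus $(\dot X,\dot Y)$ integrates to zero over each gap. It also vanishes almost everywhere on $Z$. By absolute continuity, $(X,Y)(t')=(X,Y)(t'')$.

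*Step 2: the halting case.* Suppose that the run ends at $a_L$, and put

$$\mathcal O=\{a:\ \lambda(a)>0,\ \Phi^j(a)=a_L\text{ for some }j\ge0\}.$$

This set contains $a_0$, and $\lambda\ge\lambda(a_L)>0$ on it. It is closed under preimages of $\Phi$. It is also closed under images, because $a_L$ has none. Therefore, at each time in $Z$, either both registers belong to $\mathcal O$ or neither does.

Let $t^*=\sup\{t\in Z:X(t)\in\mathcal O\}$. Then $t^*\in Z$ and $\lambda(X(t^*))\ge\lambda(a_L)$, so $t^*<t_1$ by (13). Step 1 gives $X(t^*)\in\mathcal O$. Together with the definition of $t^*$, it also shows that $t^*$ is the left end of a gap. One register is constant on this gap, so both registers belong to $\mathcal O$ at its right end. This contradicts the definition of $t^*$.

*Step 3: the analytic case.* If $z\equiv0$, then $X$ is constant, contrary to (13). Otherwise $Z$ is finite. By (P2), positivity of both scales passes from each point of $Z$ to the next, again contrary to (13). ∎

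**Lemma 6.** *There is an integer $M$, depending on the machine but not on $k$, with the following property. If the run on $k$ has $L$ steps, $1\le L\le\infty$, then some signal $w$ satisfies the hypotheses of Lemma 4(b) with $|\rho(t)|\le16^{1-L}$ for all $t$. In particular, $\rho\equiv0$ if the run is infinite.*

*Proof.* In this proof $c$ depends only on the machine. After $j$ steps each counter is at most $k+j\le k2^j$, so $|a_j|\le c\,8^{-j}$.

For $0\le j<L$, define $W_j=(X,Y,\sigma)$ as follows. The registers hold $a_j$ and $a_{j+1}$, with the even index in $X$. This pair lies in a cone $P_j\in\mathcal P$. Put $\sigma_P=8^{-j}$ for $P\ne P_j$, and choose $\sigma_{P_j}$ so that the selectors sum to zero. Then $|W_j|\le c\,8^{-j}$, and at $W_j$

$$\ell(X,Y)\le c\,[\sigma_P]_+\quad\text{for every }P\text{ and each of its forms }\ell.\tag{14}$$

Let $t_j=\frac\pi2(1-2^{-j})$. Let $\psi(\vartheta)=\int_0^\vartheta30\alpha^2(1-\alpha)^2\,d\alpha$, so that $\psi(1)=1$. For $j+1<L$ and $t=t_j+\vartheta(t_{j+1}-t_j)$ with $0\le\vartheta\le1$, set

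$$W(t)=W_j+\psi(\vartheta)(W_{j+1}-W_j),\qquad z(t)=(-1)^j4^{-j}\psi'(\vartheta).$$

If $L<\infty$, keep $W=W_{L-1}$ and $z=0$ on $[t_{L-1},\pi/2]$. If $L=\infty$, put $W=0$ and $z=0$ at $\pi/2$. Extend $(W,z)$ as an even $\pi$-periodic function, and take $(\kappa_1,\kappa_2)=(\sin t,\cos t)$.

On the $j$th interval, the first derivatives of $(W,z)$ are at most $c\,2^{-j}$ and vanish at both ends. The second derivatives are at most $c$. Hence $w$ and $\dot w$ are bounded and Lipschitz, uniformly in $k$.

We now check the constraints for large $M$. Those in (12a) hold exactly. The lower bounds in (12b) and (12c) hold because of the gate $-1$.

On the $j$th interval, $|\dot W|\le c\,4^{-j}\psi'(\vartheta)=c|z|$. The register $X$ moves only where $z>0$, and $Y$ only where $z<0$. This gives (12b).

The function $\psi'$ increases on $[0,1/2]$ and is symmetric about $1/2$, so $\min(\psi,1-\psi)\le\psi'$. Thus $W(t)$ is within $c|z(t)|$ of $W_j$ or of $W_{j+1}$. By (14),

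$$\ell(X,Y)\le c\big([\sigma_P]_++|z|\big).$$

This inequality also holds where $W=W_{L-1}$ or $W=0$. It gives (12c).

The Lipschitz functions $z$ and $X-a_0$ vanish at the zeros of $\sin t$, so they are bounded by $c|\sin t|$. This gives (12d).

At the zeros of $\cos t$ we have $z=0$ and $0\le\lambda(X)\le16^{1-L}$. Hence

$$|z|\le c|\cos t|,\qquad|\lambda(X)|\le16^{1-L}+c|\cos t|.$$

Choose $M$ above all these constants and above the bounds for $|w_j|$ and $|\dot w_j+w_j|$. Only the last constraint of (12e) can have a defect, and that defect is at most $16^{1-L}$. ∎

With these lemmas in place, the main result can be stated.

**Theorem 2.** *Let $S\subset\{1,2,\dots\}$ be recursively enumerable, fix a counter machine for $S$, and let $\tau>0$ be rational. There are rational matrices $A_0,A_1,B,G,H,E_f,D_f$, where $A_1$ has one nonzero entry and $E_f$ has one column, such that the plants (1) with*

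$$A=A_0+k^{-1}A_1,\qquad C=\mathbb I,\qquad k=1,2,\dots$$

*have the following properties.*

1. *For every $k$ and every constant diagonal $\Delta\ge0$, the matrix $A+G\Delta H$ is lower triangular with diagonal entries $-5/\tau$, and the pair $(\mathcal A+\mathcal G\Delta\mathcal H,\mathcal C)$ is observable.*
2. *If $k\in S$, then $T^*(b)<\tau$ for every $b>0$. For every $b$ and every $g\in\mathcal S_b$, there is an $\mathcal H_\infty$ estimator with settling time $\tau$.*
3. *If $k\notin S$, then $T^*(1)=\infty$. For $g_i(s)=[s]_+$, there are a bounded input and a bounded sensor fault under which a noise-free trajectory with $f_a\equiv1$ has, for all time, the output of a fault-free trajectory. No $\mathcal H_\infty$ estimator exists for $g_i(s)=[s]_+$, nor for $g_i(s)=(s+\sin s)/2$.*
4. *If the machine halts on $k$ after $L$ steps, then every $\mathcal H_\infty$ estimator for $g_i(s)=[s]_+$ has $\mu\ge\min(1,\tau^2/25)\,256^{L-1}$.*

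*Proof.* Take the plant (10) for the constraints (12), with $M$ from Lemma 6. We prove the claims for $\tau=5$. For general $\tau$, multiply $A,B,G,E_f$ by $5/\tau$. This rescales time and multiplies the right-hand side of (11) by at most $\max(1,25/\tau^2)$.

*Claim 1.* Triangularity was noted after (10). An unobservable pair would give a real-analytic silent motion on the whole line. This contradicts Lemmas 4(a) and 5.

*Claim 2.* The same two lemmas give $T^*(b)\le3\pi/2<5$. Proposition 1 supplies the estimator.

*Claim 3.* Lemmas 6 and 4(b) give a bounded silent motion $(\chi,1)$ on $[0,\infty)$, with slopes $\Delta_{ii}(t)\in[0,1]$. For $g_i=[\,\cdot\,]_+$, Lemma 4(c) realises it as a difference of two trajectories. By Lemma 3, their outputs coincide without noise, and (4) fails for large $t$.

Now let $g_i(s)=(s+\sin s)/2$, and suppose that an $\mathcal H_\infty$ estimator exists. Fix $t>0$. Approximate $\arccos(2\Delta_{ii}-1)$ in $\mathcal L_2(0,t)$ by a bounded Lipschitz function $s_i$. Then $g_i'(s_i)$ approximates $\Delta_{ii}$. By Lemma 4(c), some input has a model trajectory $(x',0)$ with $Hx'=s$.

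For $\eta>0$, let $(x'+\eta\chi^\eta,\eta)$ be the model trajectory with the same input and with $\chi^\eta(0)=\chi(0)$. The pair $(\chi^\eta,1)$ solves (3) with $b=1$, so it is bounded on $[0,t]$ uniformly in $\eta$. Its slopes can be taken to differ from $g_i'(s_i)$ by $O(\eta)$.

Choosing first $s$ and then $\eta$, we make these slopes arbitrarily close to $\Delta$ in $\mathcal L_2(0,t)$. Gronwall's inequality gives $\chi^\eta\to\chi$ uniformly, and (3) then gives $\dot\chi^\eta\to\dot\chi$ in $\mathcal L_2(0,t)$. Apply (4) to $(\eta\chi^\eta,\eta)$ and divide by $\eta^2$. Since $\Pi\chi\equiv0$, the limit is

$$t\le\nu\big(|\chi(0)|^2+1\big).$$

This is false for large $t$.

*Claim 4.* Apply Lemmas 6, 4(b) and 4(c) with finite $L$. Inequalities (4) and (11) give

$$t\le\nu\big(|\chi(0)|^2+1\big)+\mu\,256^{1-L}\,t.$$

Divide by $t$ and let $t\to\infty$. ∎

### 4.3. Consequences for LMI synthesis

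Call the matrices of (1) *estimable* if an $\mathcal H_\infty$ estimator exists for every $g\in\mathcal S_1$. A test is *sound* if it accepts only estimable matrices.

**Corollary 2.** *Take the family of Theorem 2 for an undecidable set $S$.*

1. *No algorithm decides from $k$ whether the matrices are estimable, or whether every $g\in\mathcal S_1$ admits an estimator with settling time $\tau$. The existence of an $\mathcal H_\infty$ estimator is also undecidable for each of the two nonlinearities in Theorem 2(3).*
2. *Every sound algorithm that always terminates rejects infinitely many $k$ for which $\mathcal H_\infty$ estimators with settling time $\tau$ exist for every slope bound.*
3. *Consider a sound test given by feasibility of a fixed finite system of linear or polynomial matrix inequalities, whose coefficients are semialgebraic functions of the plant matrices. This system is infeasible for all sufficiently large $k$.*
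4. *No total computable function of $k$ bounds the infimal value of $\mu$ for $g_i=[\,\cdot\,]_+$ at all $k\in S$.*

*Proof.* Each property in item 1 holds exactly when $k\in S$.

A sound algorithm that rejected only finitely many elements of $S$ could be corrected by a finite table, and would then decide $S$. This proves item 2.

For item 3, consider the set of $\theta$ for which the system with $A=A_0+\theta A_1$ is feasible. By the Tarski–Seidenberg theorem [20], it is a finite union of points and intervals. If it contained infinitely many numbers $1/k$, it would contain all but finitely many. This contradicts soundness, since the complement of $S$ is infinite.

By Theorem 2(4), a computable bound on $\mu$ would give a computable bound on the length of every halting run. This would decide $S$, which proves item 4. ∎

**Remark 1.** The largest admissible upper slope bound is infinite for $k\in S$ and at most $1$ otherwise, so no algorithm approximates it within any factor. This gap keeps the lower slope bound at $0$. Replacing $A$ by $A+GH/2$ transfers undecidability to the symmetric interval $[-1/2,1/2]$, but no gap is claimed when both ends of the interval grow.

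**Remark 2.** Equation (3) is an affine LPV system with rank-one parameter terms. Taking $\tau=1$ shows that its observability on $[0,1]$, for all measurable parameters in the unit cube, is undecidable in a fixed dimension. In discrete time, the corresponding fixed-horizon question is decidable by [20].

## 5. Illustrating the criteria

### 5.1. The flexible-joint robot

The benchmark of [1] is

$$
\begin{aligned}
\dot x_1&=x_2,&\dot x_2&=48.6(x_3-x_1)-1.25x_2+21.6(u+f_a),\\
\dot x_3&=x_4,&\dot x_4&=19.5(x_1-x_3)-3.33\sin x_3,
\end{aligned}
$$

with $y=(x_1+f_s,\ x_2,\ x_3+x_4)$.

A silent motion would have $\chi_2=0$ and $\chi_3+\chi_4=0$. The equations for $x_1$ and $x_2$ make $\chi_1$ and $\chi_3$ constant. Hence $\chi_4=0$ and $\chi_3=0$. The equation for $x_4$ gives $\chi_1=0$, whatever the slope, and then $\varphi=0$.

Thus $T^*=0$. The robot admits $\mathcal H_\infty$ estimators with any positive settling time, even if the sine is replaced by any other known Lipschitz function of $x_3$.

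### 5.2. A positive limit on the settling time

Consider the fault-free plant

$$\dot x_1=x_2,\qquad\dot x_2=-x_1,\qquad\dot x_3=x_2-g(t,x_1),\qquad y=x_3.$$

A motion is silent exactly when $\chi_3=0$ and the nonzero vector $(\chi_1,\chi_2)$ stays in the sector $0\le\chi_2/\chi_1\le b$. This vector rotates at unit speed, so

$$T^*(b)=\arctan b.$$

Every constant slope gives an observable linear plant. Nevertheless, no observer structure or learning rate achieves a settling time below $\arctan b$ throughout $\mathcal S_b$.

## 6. Conclusion

For systems whose known, possibly time-varying nonlinearities have slopes in $[0,b]$, the least settling time of fault estimation is the supremum of the durations of silent motions. Linear programming decides whether this time is zero. No algorithm separates a time below a prescribed positive deadline from an infinite one, even for stable cascades whose constant-slope models are all observable. Refinements of finite LMI conditions therefore cannot reach a generally exact condition.

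The undecidable family has a fixed but large number of states, inputs and nonlinearities, and its construction relies on exact data. The estimator of Proposition 1 solves a generally nonconvex problem and need not have the FAUIO structure. Two questions remain: how few nonlinearities suffice for undecidability, and which plants passing the test of Theorem 1 admit a fast observer with constant gains.
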